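\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\CC}{{\mathbb C}}
\newcommand{\NN}{{\mathbb N}}
\newcommand{\ZZ}{{\mathbb Z}}
\newcommand{\DD}{{\mathbb D}}
\newcommand{\TT}{{\mathbb T}}
\newcommand{\RR}{{\mathbb R}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\cG}{{\mathcal G}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\bz}{{\mathbf z}}
\newcommand{\iac}{\mathrm{i}}
\newcommand{\emath}{\mathrm{e}}
\newcommand{\de}{\mathop{}\!\mathrm{d}}
\newcommand{\ol}{\overline}
\newcommand{\av}[2]{\langle #1\rangle_{#2}}
\newcommand{\osc}{\operatorname{osc}}
\renewcommand{\Re}{\operatorname{Re}}
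\renewcommand{\Im}{\operatorname{Im}}

\begin{document}
\title[A Carleson--Hunt Theorem for Random Kernels]{A Carleson--Hunt Theorem for Approximation by Random Reproducing Kernels in Hardy Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $P$ be an arbitrary probability measure on the unit disc, and let $\pi^n_\bz$ be the projection of the Hardy space onto the span of the Szeg\H{o} kernels at $n$ points sampled independently from $P$, counted with multiplicity. Equivalently, $\pi^n_\bz f$ is a partial sum of a random Malmquist--Takenaka series. We prove that for each $f\in H^p$, $p>1$, with probability $1$ the functions $\pi^n_\bz f$ converge to $f$ almost everywhere on the circle. This follows from a weighted maximal inequality with a constant independent of $P$. For the point mass at the origin it is the Carleson--Hunt theorem. We also determine exactly when one event of probability $1$ serves all functions. Let $\Gamma$ be the set of points of the circle at which the support of $P$ accumulates. Almost certainly, the expansion of every $f\in H^p$ converges almost everywhere outside $\Gamma$, while the expansion of some function in the disc algebra diverges almost everywhere on $\Gamma$. Two examples are presented, the uniform distribution on the disc and a discrete distribution.
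\end{abstract}
\maketitle

\section{Introduction}

In a reproducing kernel Hilbert space, a function $f$ known at points $z_1,\ldots,z_n$ is recovered by projecting it onto the span of the kernels at these points. A.D.~Ayd\i n and A.~Gheondea \cite{AG} bounded the error of this projection $\pi^n_\bz f$ when the points are sampled independently from a probability measure $P$. Under a density assumption, they proved that with probability $1$ the projections converge in norm for all $f$ simultaneously. For a bounded kernel this gives uniform convergence. For their example with an unbounded kernel, the Hardy space $H^2$ of the unit disc $\DD$, it leaves open whether the boundary values of $f$ are recovered pointwise.

We recall what is known about this question. In $H^2$, the functions $\pi^n_\bz f$ are the partial sums of $f$ in the orthonormal system of rational functions introduced by F.~Malmquist and S.~Takenaka. For complete systems they converge in the norm of $H^p$, $1<p<\infty$, see R.R.~Coifman and J.~Peyri\`ere \cite{CP}. When all the points are $0$ they are the Taylor polynomials of $f$, and almost everywhere convergence on the circle $\TT$ is the theorem of L.~Carleson \cite{carleson} and R.A.~Hunt \cite{hunt}. The closest earlier work is that of G.~Mnatsakanyan \cite{mnats}. He bounded the maximal partial sum operator when the points stay in a compact subset of $\DD$, or in a triangle with one vertex on $\TT$, and connected the problem with the polynomial Carleson theorem of V.~Lie \cite{lie} and P.~Zorin-Kranich \cite{zk}. He also showed, using points that travel around the circle, that no $L^2$ bound holds uniformly over all sequences. His hypotheses exclude points sampled from area measure, which accumulate everywhere on $\TT$. Recent work on representation by random Szeg\H{o} kernels, see B.H.~Haak \cite{haak}, concerns convergence in norm.

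In this article we answer the question for every sampling distribution. Theorem~\ref{t:main} associates to each $P$ an explicit integrable function $V_P\geq 4$ on $\TT$ such that
\begin{equation}\label{e:intro}
\EE\int_\TT \frac{\sup_{n\geq N}|f-\pi^n_\bz f|^p}{(\log V_P)^p}\de\mu\leq C_p\,\EE\|f-\pi^N_\bz f\|_p^p
\end{equation}
for all $1<p<\infty$, $f\in H^p$ and $N\geq0$. Here $\mu$ is normalized arc length and $C_p$ depends only on $p$. Consequently, for each $f\in H^p$, almost certainly $\pi^n_\bz f\to f$ almost everywhere on $\TT$. If $P$ is rotation invariant then $V_P$ is constant.

In contrast with convergence in norm, the order of the quantifiers matters. By Theorem~\ref{t:simult}, almost every sequence serves all $f$ if and only if the closure of the support of $P$ meets $\TT$ in a null set. For area measure, almost every sequence admits a function in the disc algebra whose expansion diverges almost everywhere. Thus \eqref{e:intro} cannot be derived from a maximal inequality for a typical fixed sequence. We also obtain a result for fixed sequences, Theorem~\ref{t:local}: every complete Malmquist--Takenaka expansion converges almost everywhere outside the closure of its set of points.

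The analytic part of the proof follows the plan of Carleson's original argument, in the restricted type form due to Hunt. Large local coefficients are extracted, an arbitrary frequency is replaced by an extracted one, and an exponential estimate is applied. We carry out this plan for the dyadic shifts of S.~Petermichl \cite{petermichl}, for which it is short enough to be given in full. In particular, the Carleson--Hunt theorem is not assumed. The replacement of frequencies can fail on certain stretches of a random sequence, and such stretches may occur infinitely often. The probabilistic part, Proposition~\ref{p:random}, shows that the large coefficients of a function fixed in advance are unlikely to meet any of them.

\section{Notation and Preliminary Results}

The letter $C$ denotes absolute constants and $C_p$ denotes constants depending only on $p$. Their values may change from line to line. Functions on $\TT$ are identified with $2\pi$-periodic functions on $\RR$, and $|E|$ is the Lebesgue measure of $E\subseteq\RR$. We write $\|\cdot\|_p$ for the norm of $L^p(\TT;\mu)$, $\Pi$ for the Riesz projection of $L^p$ onto $H^p$, $1<p<\infty$, and $A(\DD)$ for the algebra of functions continuous on $\ol\DD$ and holomorphic in $\DD$.

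\subsection{Malmquist--Takenaka Systems}
For $a\in\DD$ let $b_a(z)=(z-a)/(1-\ol az)$. A \emph{finite Blaschke product} is a unimodular constant times a finite, possibly empty, product of such factors. Given $\bz=(z_n)_{n\geq1}\in\DD^\NN$, put
\begin{equation*}
B_n=\prod_{i=1}^n b_{z_i},\qquad t_n=\sum_{i=1}^n(1-|z_i|),\qquad
e_n(z)=\frac{\sqrt{1-|z_n|^2}}{1-\ol{z_n}z}B_{n-1}(z),
\end{equation*}
with $B_0=1$ and $t_0=0$. The functions $e_1,\ldots,e_n$ form an orthonormal basis of $H^2\ominus B_nH^2$, e.g.\ see \cite{CP}. For $f\in H^p$ we define $\pi^n_\bz f=\sum_{i\leq n}\bigl(\int f\ol{e_i}\de\mu\bigr)e_i$, so that
\begin{equation}\label{e:rem}
f-\pi^n_\bz f=B_n\,\Pi(f\ol{B_n}),\quad n\geq0.
\end{equation}
If the points are distinct, $\pi^n_\bz$ is the orthogonal projection onto the span of the kernels $1/(1-\ol{z_i}z)$, $i\leq n$, as in \cite{AG}. A repeated point contributes derivatives of its kernel.

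If $f=\sum_k f_kz^k$ is holomorphic in a neighbourhood of $\ol\DD$ and $g=\sum_j g_jz^j\in H^\infty$, then
\begin{equation}\label{e:smooth}
\|\Pi(f\ol g)\|_\infty\leq\sum_{k\geq0}|f_k|\sum_{j\leq k}|g_j|.
\end{equation}
Hence $\Pi(f\ol g)$ converges uniformly whenever $g$ converges boundedly and locally uniformly in $\DD$. Next,
\begin{equation*}
1-|b_a(z)|^2=\frac{(1-|a|^2)(1-|z|^2)}{|1-\ol az|^2}\geq(1-|a|)(1-|z|),
\end{equation*}
and therefore
\begin{equation}\label{e:decay}
|(B_n/B_m)(z)|\leq\exp\bigl(-\tfrac12(t_n-t_m)(1-|z|)\bigr),\quad m\leq n,\ z\in\DD.
\end{equation}
By \eqref{e:rem}--\eqref{e:decay}, if $t_n\to\infty$ then $\pi^n_\bz f\to f$ uniformly for every $f$ holomorphic in a neighbourhood of $\ol\DD$.

\subsection{Local Estimates for Blaschke Products}
For an interval $I\subset\RR$ let $\av{g}{I}=|I|^{-1}\int_Ig$. When a point $x\in I$ has been fixed, we write
\begin{equation*}
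\osc_Ig=\av{|g-g(x)|}{I}.
\end{equation*}
For unimodular functions, $\osc_I\ol g=\osc_Ig\leq2$ and $\osc_I(g_1g_2)\leq\osc_Ig_1+\osc_Ig_2$. Finally, let
\begin{equation*}
Y_a(x)=\frac{(1-|a|)^{1/2}}{|\emath^{\iac x}-a|^{3/2}},\quad a\in\DD.
\end{equation*}
Since $|\emath^{\iac x}-a|$ is comparable with $1-|a|+|x-\arg a|$ when $|x-\arg a|\leq\pi$, we have
\begin{equation}\label{e:Yint}
\int_\TT Y_a\de\mu\leq C,\quad a\in\DD.
\end{equation}

\begin{lemma}\label{l:blaschke}
Let $\bz\in\DD^\NN$ and let $I$ be an interval with $|I|\leq1$.
\begin{itemize}
\item[(i)] If $m\neq n$, then $|\av{B_m\ol{B_n}}{I}|\leq 12/(|I|\,|t_m-t_n|)$.
\item[(ii)] If $g\in L^2(I)$, then
\begin{equation*}
\sum_{n\geq0}(1-|z_{n+1}|)\,|\av{g\ol{B_n}}{I}|^2\leq \frac{C}{|I|}\av{|g|^2}{I}.
\end{equation*}
\item[(iii)] Let $x\in I$, $a\in\DD$ and $d=|\emath^{\iac x}-a|$. Then $\osc_Ib_a\leq6|I|Y_a(x)$. If $|I|\leq d/2$, then $\osc_Ib_a\leq4|I|(1-|a|)/d^2$.
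\end{itemize}
\end{lemma}

\begin{proof}
(i) We may assume $t=t_m-t_n>0$. The function $w\mapsto(B_m/B_n)(\emath^{\iac w})$ is holomorphic on the rectangle $I+\iac[0,1]$. By \eqref{e:decay}, its modulus at height $y$ is at most $\emath^{-ty/4}$. Each of the three sides other than $I$ therefore contributes at most $4/t$ in Cauchy's theorem.

(ii) Put $w_n=t_{n+1}-t_n\in(0,1]$. Let $z=(1-|I|)\emath^{\iac x_I}$, where $x_I$ is the centre of $I$. The Poisson kernel at $z$ is at least $4/(9|I|)$ on $I$. For $m\leq n$, the Poisson integral of $B_n\ol{B_m}$ is $(B_n/B_m)(z)$. By \eqref{e:decay}, every finite sequence $(c_n)$ satisfies
\begin{align*}
\Bigl\langle\Bigl|\sum_n w_nc_nB_n\Bigr|^2\Bigr\rangle_I
&\leq C\sum_{m,n}w_mw_n|c_m||c_n|\,\emath^{-|I||t_m-t_n|/2}\\
&\leq\frac C{|I|}\sum_nw_n|c_n|^2.
\end{align*}
The last step uses $2|c_m||c_n|\leq|c_m|^2+|c_n|^2$ and
\begin{equation*}
\sum_mw_m\emath^{-|I||t_m-t_n|/2}\leq\emath^{1/2}\int_\RR\emath^{-|I||t|/2}\de t.
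\end{equation*}
The assertion follows by duality.

(iii) For $y\in I$ we have
\begin{equation*}
|b_a(\emath^{\iac y})-b_a(\emath^{\iac x})|\leq\frac{(1-|a|^2)|I|}{d\,|\emath^{\iac y}-a|}.
\end{equation*}
If $|I|\leq d/2$, then $|\emath^{\iac y}-a|\geq d/2$. This gives the second bound, and also the first because $1-|a|\leq d$. If $|I|>d/2$, we use the Schwarz inequality and $\int_0^{2\pi}|\emath^{\iac y}-a|^{-2}\de y=2\pi/(1-|a|^2)$ to get
\begin{equation*}
\osc_Ib_a\leq\frac{|I|}d\Bigl(\frac{2\pi(1-|a|^2)}{|I|}\Bigr)^{1/2}\leq\sqrt{8\pi}\,|I|Y_a(x).\qedhere
\end{equation*}
\end{proof}

\subsection{Dyadic Shifts}
A \emph{root} is a half-open interval $R$ with $1/2\leq|R|\leq1$. Its dyadic intervals of generation $s\geq0$ are obtained by $s$ successive bisections. The one containing $x\in R$ is denoted by $I_s=I_s(x)$, so that $2^{-s-1}\leq|I_s|\leq2^{-s}$.

Let $h_I$ and $\eta_I$ vanish outside $I$ and take, on the four successive quarters of $I$, the values $1,1,-1,-1$ and $1,-1,-1,1$, respectively. Define
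\begin{equation*}
D_Ig=\av{g\eta_I}{I}\,h_I,\qquad A_I(g)=\max\{|\av{g}{I'}|\mid I'\text{ is a quarter of }I\}.
\end{equation*}
Then $A_I$ is a seminorm, and
\begin{equation}\label{e:AI}
|D_Ig|\leq A_I(g)\leq4\av{|g|}{I},\qquad |D_Ig|\leq\av{|g|}{I}.
\end{equation}

For $\ell\in(1/2,1]$ and $\theta\in[0,1)$, partition $\RR$ into the roots $[\ell(\theta+j),\ell(\theta+j+1))$, $j\in\ZZ$, and put $U_{\ell,\theta}g(x)=\sum_{s\geq0}D_{I_s(x)}g(x)$. For Lipschitz $g$ the terms are uniformly $O(2^{-s})$. The next lemma is a local version of Petermichl's representation of the Hilbert transform \cite{petermichl}.

\begin{lemma}\label{l:shift}
If $g$ is a Lipschitz function on $\TT$, then
\begin{equation*}
|\Pi g(x)|\leq|g(x)|+C\|g\|_1+C\int_{1/2}^1\int_0^1|U_{\ell,\theta}g(x)|\de\theta\frac{\de\ell}\ell.
\end{equation*}
\end{lemma}

\begin{proof}
Let $h=h_{[0,1)}$, $\eta=\eta_{[0,1)}$ and $k(u)=\int h(v)\eta(v+u)\de v$. The function $k$ is odd, bounded by $1$ and supported in $[-1,1]$, and
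\begin{equation*}
\int_0^1k(u)\de u=\int_0^1\eta(w)\min(w,1-w)\de w=-\tfrac18.
\end{equation*}
When $\theta$ is uniformly distributed, so is the relative position of $x$ in $I_s(x)$. Hence the mean over $\theta$ of $D_{I_s(x)}g(x)$ is $\int k(u)g(x+\ell2^{-s}u)\de u$. Summing over $s$, integrating over $\ell$ and substituting $y=\ell2^{-s}u$, we obtain
\begin{equation*}
\int_{1/2}^1\!\int_0^1U_{\ell,\theta}g(x)\de\theta\frac{\de\ell}\ell
=\int_0^1\frac{g(x+y)-g(x-y)}y\int_y^1k(u)\de u\de y.
\end{equation*}
The inner integral differs from $-1/8$ by at most $y$. The conjugate function is
\begin{equation*}
\widetilde g(x)=-\frac1{2\pi}\int_0^\pi\bigl(g(x+y)-g(x-y)\bigr)\cot\frac y2\de y,
\end{equation*}
so the preceding expression differs from $\pi\widetilde g(x)/8$ by at most $C\|g\|_1$. It remains to use $2\Pi g=g+\iac\widetilde g+\int g\de\mu$.
\end{proof}

We also need an exponential estimate for the part of a shift that comes from intervals on which the averages are small.

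\begin{lemma}\label{l:tree}
Let $J$ be a dyadic interval, $g\in L^1(J)$ and $\alpha,\lambda>0$. Let $\cG$ be the family of dyadic $I\subseteq J$ with $A_I(g)\leq\lambda$ and $\av{|g|}{I}\leq\alpha$. Let $X_S$ be the sum of $D_Ig$ over the $I\in\cG$ of generation less than $S$. Then, for every integer $v\geq1$,
\begin{equation*}
\bigl|\bigl\{x\in J\mid\sup_S|X_S(x)|>11v\sqrt{\alpha\lambda}\bigr\}\bigr|\leq4^{-v}|J|.
\end{equation*}
\end{lemma}

\begin{proof}
The function $\varphi(w)=(\lambda^2+|w|^2)^{1/2}$ is convex on $\CC$, and its Hessian is at least $1/(3\lambda)$ on the disc $|w|\leq\lambda$. Summing over the quarters $I'$ of $I$, put
\begin{equation*}
\Delta_I=\frac14\sum_{I'}\varphi(\av{g}{I'})-\varphi(\av{g}{I})\geq0.
\end{equation*}
For $I\in\cG$, the bound on the Hessian gives
\begin{equation*}
6\lambda\Delta_I\geq\frac14\sum_{I'}|\av{g}{I'}-\av{g}{I}|^2\geq|\av{g\eta_I}{I}|^2.
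\end{equation*}
For a dyadic $K\subseteq J$, the sum $\sum_{I\subseteq K}\Delta_I|I|$ telescopes along the even and along the odd generations. Since $\lambda\leq\varphi(w)\leq\lambda+|w|$, it is at most $2\int_K|g|$. We apply this to the maximal members of $\cG$ inside a dyadic $J'\subseteq J$ and obtain
\begin{equation*}
\sum_{I\in\cG,\ I\subseteq J'}|\av{g\eta_I}{I}|^2|I|\leq\rho^2|J'|,\qquad\rho=\sqrt{12\alpha\lambda}.
\end{equation*}

The rest is the John--Nirenberg argument. The sequence $(X_S)$ is a martingale on $J$, its increments are bounded by $\rho$, and $\int_J|X_S|^2\leq\rho^2|J|$. By Doob's inequality, the dyadic intervals on which $|X_S|$ first exceeds $2\rho$ have total length at most $|J|/4$. At that time $|X_S|\leq3\rho$. Restarting inside each of these intervals and iterating, we find that $\sup_S|X_S|\leq3\rho v$ outside a set of measure at most $4^{-v}|J|$.
\end{proof}

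\section{Main Results}

\subsection{A Criterion for the Maximal Inequality}
For the trigonometric system, if $|m-n|$ is not much larger than $2^s$, then $\emath^{\iac(m-n)x}$ is nearly constant on intervals much shorter than $2^{-s}$. We require the analogous property only at those indices $n$ where a given function has a large local coefficient.

\begin{definition}\label{d:regular}
Fix $\bz\in\DD^\NN$, a root $R$, a measurable function $f$ on $R$ with $|f|\leq1$, and an integer $q\geq4$. A point $x\in R$ is \emph{$q$-regular} if, for all integers $s,m,n\geq0$, the conditions
\begin{equation}\label{e:reghyp}
A_{I_s(x)}(f\ol{B_n})>1/q,\qquad|t_m-t_n|\leq q^42^s
\end{equation}
imply
\begin{equation}\label{e:regcon}
\osc_{I_{s'}(x)}(B_m\ol{B_n})\leq q^{18}\,2^{s-s'}\quad\text{for all }s'\geq s.
\end{equation}
\end{definition}

\begin{proposition}\label{p:criterion}
Let $\PP$ be a Borel probability measure on $\DD^\NN$, with expectation $\EE$, and let $V\colon\TT\to[4,\infty]$ be measurable. Suppose that for every root $R$, every measurable $f$ on $R$ with $|f|\leq1$, every $x\in R$ and every integer $q\geq V(x)$,
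\begin{equation}\label{e:hyp}
\PP(x\text{ is not $q$-regular})\leq C_0/q.
\end{equation}
Then, for $1<p<\infty$ and $f\in H^p$,
\begin{equation}\label{e:max}
\EE\int_\TT\frac{\sup_{n\geq0}|f-\pi^n_\bz f|^p}{(\log V)^p}\de\mu\leq C(p,C_0)\|f\|_p^p,
\end{equation}
where the integrand is $0$ if $V=\infty$. If also $t_n\to\infty$ almost certainly, then for each $f\in H^p$, almost certainly, $\pi^n_\bz f\to f$ almost everywhere on $\{V<\infty\}$.
\end{proposition}

\begin{proof}
In this proof constants may depend on $C_0$. Fix a root $R$ and define
\begin{equation*}
Tf(\bz,x)=\sup_{n\geq0}\,\sup_{S\geq0}\Bigl|\sum_{s<S}D_{I_s(x)}(f\ol{B_n})(x)\Bigr|,\quad x\in R.
\end{equation*}
Let $|f|\leq1_F$ with $F\subseteq R$, and let $M(x)=\sup_s\av{1_F}{I_s(x)}$. Recall that $|\{M>\alpha\}|\leq|F|/\alpha$. We shall prove that, for $0<\alpha\leq1$ and $u\geq8$,
\begin{equation}\label{e:dist}
(\PP\otimes\de x)\Bigl\{\frac{Tf}{\log V}>C\alpha\Bigl(u+\log\frac1\alpha\Bigr),\ M\leq\alpha\Bigr\}\leq C2^{-u}|F|.
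\end{equation}
For $k\geq0$ put
\begin{equation*}
\lambda_k=4\alpha2^{-k},\qquad q_k=2^{u+k}/\alpha,\qquad Q_k(x)=\lceil q_k^2V(x)\rceil.
\end{equation*}
Note that $q_k\geq256$ and $q_k\geq1/\lambda_k$. In Steps 1--3, the sequence $\bz$ is fixed.

\smallskip
\emph{Step 1. Extraction of large coefficients.} Fix $k\geq1$. We visit the dyadic intervals of $R$ generation by generation and modify a remainder $r$, initially equal to $f$. At an interval $J$, as long as there are a quarter $J'$ of $J$ and an index $m\geq0$ such that $c=\av{r\ol{B_m}}{J'}$ satisfies $|c|>\lambda_k/2$, we replace $r$ by $r-cB_m1_{J'}$ and append $(J,m,c)$ to a list $\cL_k$. Each replacement lowers $\int_R|r|^2$ by $|c|^2|J|/4$. Hence the visit to each interval ends, and $\sum_{\cL_k}|c|^2|J|\leq4|F|$. With $W_k=\sum_{\cL_k}|c|1_J$, it follows that
\begin{equation}\label{e:count}
\sum_{\cL_k}|J|\leq16q_k^2|F|,\qquad\int_RW_k\leq8q_k|F|.
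\end{equation}

Consider the moment at which the visit to $I=I_s(x)$ ends. Then $A_I(r\ol{B_n})\leq\lambda_k/2$ for all $n$. Let $I'$ be a quarter of $I$. Every quarter $J'$ used so far either contains $I'$ or is disjoint from it. So, on $I'$, the function $f-r$ is a sum of terms $cB_m$ coming from entries of $\cL_k$ with $J\supseteq I$. Since $|I'|\geq2^{-s-3}$, Lemma~\ref{l:blaschke}(i) gives
\begin{equation*}
A_I(f\ol{B_n})\leq\frac{\lambda_k}2+\sum_{(J,m,c)\in\cL_k,\ J\supseteq I}|c|\,\frac{96\cdot2^s}{|t_m-t_n|},
\end{equation*}
where a term with $m=n$ is infinite. As $96q_k^{-2}\leq\lambda_k/2$, we conclude:
\begin{itemize}
\item[$(*)$] If $W_k(x)\leq q_k^2$ and $A_{I_s(x)}(f\ol{B_n})>\lambda_k$, then some $(J,m,c)\in\cL_k$ satisfies $J\supseteq I_s(x)$ and $|t_m-t_n|\leq q_k^42^s$.
\end{itemize}

\emph{Step 2. The exceptional set.} For each $(J,m,c)\in\cL_k$, apply Lemma~\ref{l:tree} on $J$ to $g=f\ol{B_m}$, with $\lambda=3\lambda_k$ and $v=\lceil2\log_2q_k\rceil$. Outside a subset of $J$ of measure at most $q_k^{-4}|J|$, the resulting martingale satisfies
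\begin{equation}\label{e:tree}
\sup_S|X_S|\leq C\sqrt{\alpha\lambda_k}\,\log q_k.
\end{equation}
Let $E_\bz$ be the union, over $k\geq1$, of all these subsets and of the sets $\{W_k>q_k^2\}$. By \eqref{e:count},
\begin{equation}\label{e:exc}
|E_\bz|\leq C|F|\sum_{k\geq1}q_k^{-1}\leq C2^{-u}|F|.
\end{equation}

\emph{Step 3. The pointwise bound.} Let $x\in R\setminus E_\bz$ satisfy $M(x)\leq\alpha$ and $V(x)<\infty$. Assume also that
\begin{equation}\label{e:good}
x\text{ is $Q_k(x)$-regular for every $k\geq1$ with }M(x)>\lambda_k/4.
\end{equation}
Fix $n$ and $S$, and put $a_s=A_{I_s}(f\ol{B_n})$. By \eqref{e:AI}, $a_s\leq4M(x)\leq\lambda_0$. Let $s_k$ be the least $s<S$ with $a_s>\lambda_k$, and let $s_k=S$ if there is none. Then $S=s_0\geq s_1\geq\cdots$, and $a_s=0$ for $s<\min_ks_k$. Therefore
\begin{equation*}
\sum_{s<S}D_{I_s}(f\ol{B_n})(x)=\sum_{k\geq1}Z_k,\qquad
Z_k=\sum_{s_k\leq s<s_{k-1}}D_{I_s}(f\ol{B_n})(x).
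\end{equation*}

Fix $k$ with $s_k<s_{k-1}$, and write $Q=Q_k(x)$ and $L=\lceil20\log_2Q\rceil$. In the range of $Z_k$ we have $a_s\leq2\lambda_k$. So the terms with $s<s_k+L$ contribute at most $2\lambda_kL$.

Since $a_{s_k}>\lambda_k$, statement $(*)$ provides $(J,m,c)\in\cL_k$ with $J\supseteq I_{s_k}$ and $|t_m-t_n|\leq Q^42^{s_k}$. Also $a_{s_k}>1/Q$ and $M(x)>\lambda_k/4$, so $x$ is $Q$-regular and \eqref{e:regcon} applies. Put $\gamma=(B_m\ol{B_n})(x)$. For $s\geq s_k+L$ we get
\begin{equation}\label{e:replace}
\av{|f\ol{B_n}-\gamma f\ol{B_m}|}{I_s}\leq Q^{18}2^{s_k-s}\leq\frac{\lambda_k}4\,2^{s_k+L-s}.
\end{equation}
If $s_k+L\leq s<s_{k-1}$, then \eqref{e:AI} and \eqref{e:replace} give $A_{I_s}(f\ol{B_m})\leq3\lambda_k$. Moreover $I_s\subseteq J$ and $\av{|f|}{I_s}\leq\alpha$. Thus all these $I_s$ belong to the family $\cG$ used for $(J,m,c)$ in Step 2. By \eqref{e:replace}, the corresponding terms of $Z_k$, if there are any, have a sum within $\lambda_k/2$ of
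\begin{equation*}
\gamma\bigl(X_{s_{k-1}}(x)-X_{s_k+L}(x)\bigr).
\end{equation*}
Using \eqref{e:tree} and $\lambda_k\leq2\alpha$, we obtain
\begin{equation*}
|Z_k|\leq C\sqrt{\alpha\lambda_k}\,\log Q\leq C\alpha2^{-k/2}\Bigl(u+k+\log\frac1\alpha+\log V(x)\Bigr).
\end{equation*}
Summing over $k$ gives $Tf(\bz,x)\leq C\alpha(u+\log(1/\alpha))\log V(x)$.

\smallskip
\emph{Step 4. The bound for $T$.} We have $|\{M>\lambda_k/4\}|\leq4q_k|F|$. By \eqref{e:hyp}, the set of pairs $(\bz,x)$ with $V(x)<\infty$ for which \eqref{e:good} fails has measure at most
\begin{equation*}
\sum_{k\geq1}4q_k|F|\,C_0q_k^{-2}\leq C2^{-u}|F|.
\end{equation*}
Remove these pairs from the set in \eqref{e:dist}. What remains is jointly measurable, and by Step 3 its section at each $\bz$ lies in $E_\bz$. Now \eqref{e:exc} and Fubini's theorem prove \eqref{e:dist}. No measurable choice of the lists $\cL_k$ is needed.

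For $\alpha=1$ the condition $M\leq\alpha$ always holds, so $\{Tf/\log V>Cu\}$ has measure at most $C2^{-u}|F|$. For $u=8$, the set $\{Tf/\log V>C\alpha(8+\log(1/\alpha))\}$ has measure at most $C|F|/\alpha$. Together these give
\begin{equation*}
(\PP\otimes\de x)\{Tf/\log V>y\}\leq C_py^{-p}|F|,\quad y>0,\ 1<p<\infty.
\end{equation*}
By the Marcinkiewicz theorem for restricted weak type \cite[Chapter V, Section 3]{SW}, the sublinear operator $f\mapsto Tf/\log V$ is bounded from $L^p(R)$ to $L^p(\PP\otimes\de x)$ for $1<p<\infty$, uniformly in $R$.

\smallskip
\emph{Step 5. Return to the projections.} Let $f$ be a polynomial and apply Lemma~\ref{l:shift} to $f\ol{B_n}$. On each root, $|U_{\ell,\theta}(f\ol{B_n})|\leq Tf$ for all $n$, and boundedly many roots meet $[0,2\pi)$. So \eqref{e:rem}, Step 4 and Minkowski's inequality give \eqref{e:max}.

For general $f\in H^p$, choose polynomials $f_\nu\to f$ in $L^p$ and almost everywhere. Then $\pi^n_\bz f_\nu\to\pi^n_\bz f$ pointwise for each $n$, and \eqref{e:max} follows from Fatou's lemma. If $t_n\to\infty$, then $\pi^n_\bz f_\nu\to f_\nu$ uniformly as $n\to\infty$, and hence
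\begin{equation*}
\limsup_n|f-\pi^n_\bz f|\leq\sup_n|(f-f_\nu)-\pi^n_\bz(f-f_\nu)|.
\end{equation*}
The last assertion follows by applying \eqref{e:max} to $f-f_\nu$ and letting $\nu\to\infty$.
\end{proof}

\subsection{Error Bounds and Almost Certain Convergence}
Let $P$ be a Borel probability measure on $\DD$, and let $\PP=P^\NN$ be the product measure. Define
\begin{equation*}
\delta_P=\int_\DD(1-|a|)\de P(a),\qquad
V_P(x)=\frac1{\delta_P}\Bigl(4+\int_\DD Y_a(x)\de P(a)\Bigr).
\end{equation*}
By \eqref{e:Yint}, $\int V_P\de\mu\leq C/\delta_P$. In particular, $V_P$ is finite almost everywhere.

\begin{proposition}\label{p:random}
Condition \eqref{e:hyp} holds for $\PP=P^\NN$ and $V=V_P$, with an absolute constant $C_0$.
\end{proposition}

\begin{proof}
Fix $R$, $f$, $x$ and an integer $q\geq V_P(x)$. Let $Y$ be the random variable $Y_a(x)$, where $a$ has law $P$. Then $\EE Y\leq q$ and $\delta_P\geq4/q$. For $s\geq0$, let $p_s$ be the probability that some $m,n$ satisfy \eqref{e:reghyp} and violate \eqref{e:regcon}. We must show that $\sum_sp_s\leq C/q$.

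Write $I=I_s(x)$, $N=q^52^s$ and $H=q^{16}$. For a word $(a_1,\ldots,a_{3N})\in\DD^{3N}$, put
\begin{equation*}
G_s=\sum_{i=1}^{3N}Y_{a_i}(x),\qquad K_s=\sum_{i=1}^{3N}\min\bigl(1,2^{-s}Y_{a_i}(x)\bigr).
\end{equation*}
We call the word \emph{bad} if
\begin{itemize}
\item[(a)] $G_s>H2^s$, or
\item[(b)] the sum of $1-|a_i|$ over some $N$ consecutive letters is at most $q^42^s$.
\end{itemize}
Words are given the law $P^{3N}$. We first prove that
\begin{equation}\label{e:decouple}
p_s\leq Cq^3\,\EE\bigl[(1+K_s)1_{\mathrm{bad}}\bigr].
\end{equation}

Suppose that $m,n$ satisfy \eqref{e:reghyp} and violate \eqref{e:regcon}. Consider the points $z_i$ with $i\geq1$ and $n-N<i\leq n+N$. If $|m-n|\geq N$, then $N$ consecutive ones among them satisfy the inequality in (b). If $|m-n|<N$, then the sum of $Y_{z_i}(x)$ over these points exceeds $H2^s$. Indeed, otherwise Lemma~\ref{l:blaschke}(iii) would give $\osc_{I_{s'}}(B_m\ol{B_n})\leq6H2^{s-s'}$ for all $s'\geq s$, which implies \eqref{e:regcon}. In both cases, every word $(z_{l+1},\ldots,z_{l+3N})$ containing these points is bad.

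For a word, let $\beta_r=b_{a_1}\cdots b_{a_r}$, $0\leq r\leq3N$, be its partial products. Let $E_l$ be the event that $(z_{l+1},\ldots,z_{l+3N})$ is bad and one of its partial products satisfies $A_I(f\ol{\beta_r}\,\ol{B_l})>1/q$. If $n\leq2N$, then $(z_1,\ldots,z_{3N})$ is bad. If $n>2N$, then $E_l$ occurs for each of the $N$ values $n-2N\leq l<n-N$. Hence
\begin{equation}\label{e:slide}
p_s\leq P^{3N}(\mathrm{bad})+\frac1N\sum_{l\geq0}\PP(E_l).
\end{equation}
The word in $E_l$ is independent of $B_l$, and its law does not depend on $l$. We may therefore fix one word for all $l$:
\begin{equation}\label{e:freeze}
\sum_l\PP(E_l)=\int_{\mathrm{bad}}\sum_l\PP\Bigl(\max_rA_I(f\ol{\beta_r}\,\ol{B_l})>\frac1q\Bigr)\de P^{3N}.
\end{equation}

For a fixed word, sort the indices $r$ into classes according to the integer part of $8q\sum_{i\leq r}\osc_Ib_{a_i}$. By Lemma~\ref{l:blaschke}(iii) and $\osc_Ib_a\leq2$, there are at most $1+48qK_s$ classes. If $r$ and $r'$ are in the same class, then $\osc_I(\beta_r\ol{\beta_{r'}})\leq1/(8q)$. By \eqref{e:AI}, the two values of $A_I$ in \eqref{e:freeze} then differ by at most $1/(2q)$. So it suffices to test one $r$ from each class against the threshold $1/(2q)$.

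For such an $r$, the function $g=f\ol{\beta_r}$ does not depend on $\bz$, and $|g|\leq1$. We take expectations in Lemma~\ref{l:blaschke}(ii) on each quarter of $I$. Since $z_{l+1}$ is independent of $B_l$, this gives
\begin{equation*}
\sum_l\EE\bigl[A_I(g\ol{B_l})^2\bigr]\leq C2^s/\delta_P\leq CN.
\end{equation*}
By Chebyshev's inequality, the integrand in \eqref{e:freeze} is at most $C(1+48qK_s)q^2N$. Together with \eqref{e:slide}, this proves \eqref{e:decouple}.

It remains to sum over $s$. We begin with (b). Since $\emath^{-y}\leq1-y/2$ on $[0,1]$, a given block of $N$ letters satisfies the inequality in (b) with probability at most $\exp(q^42^s-\delta_PN/2)\leq\exp(-q^42^s)$. As $K_s\leq3N$,
\begin{equation}\label{e:b}
\sum_s\EE\bigl[(1+K_s)1_{\mathrm{(b)}}\bigr]\leq C\sum_sq^{10}4^s\exp(-q^42^s)\leq Cq^{-4}.
\end{equation}

For (a), we use the geometric sums
\begin{equation}\label{e:geom}
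\sum_s2^s1_{\{Y>H2^{s-1}\}}\leq\frac{4Y}H,\qquad
\sum_s2^{-s}Y^21_{\{Y\leq H2^{s-1}\}}\leq HY.
\end{equation}
Note that $\EE G_s\leq3q^62^s\leq H2^{s-2}$. Discarding the summands larger than $H2^{s-1}$ and applying Chebyshev's inequality to the remaining sum, we get
\begin{equation*}
\PP(G_s>H2^{s-1})\leq3N\,\PP(Y>H2^{s-1})+\frac{3N\,\EE[Y^21_{\{Y\leq H2^{s-1}\}}]}{(H2^{s-2})^2}.
\end{equation*}
By \eqref{e:geom}, both terms on the right have sum over $s$ at most $Cq^6/H$. If (a) holds then, for each $i$, either $Y_{a_i}(x)>H2^{s-1}$ or the sum of the other terms of $G_s$ exceeds $H2^{s-1}$. The latter event is independent of $a_i$, so
\begin{equation*}
\EE\bigl[K_s1_{\mathrm{(a)}}\bigr]\leq3N\,\PP(Y>H2^{s-1})+3q^6\,\PP(G_s>H2^{s-1}).
\end{equation*}
Consequently $\sum_s\EE[(1+K_s)1_{\mathrm{(a)}}]\leq Cq^{12}/H=Cq^{-4}$. With \eqref{e:decouple} and \eqref{e:b}, this gives $\sum_sp_s\leq C/q$.
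\end{proof}

We can now prove the main theorem.

\begin{theorem}[Almost Certain Convergence on the Circle]\label{t:main}
Let $P$ be any Borel probability measure on $\DD$, let $1<p<\infty$ and $f\in H^p$. Then, for every $N\geq0$,
\begin{equation*}
\EE\int_\TT\frac{\sup_{n\geq N}|f-\pi^n_\bz f|^p}{(\log V_P)^p}\de\mu\leq C_p\,\EE\|f-\pi^N_\bz f\|_p^p,
\end{equation*}
where $C_p$ depends only on $p$. Moreover,
\begin{equation*}
P^\NN\bigl(\{\bz\in\DD^\NN\mid\pi^n_\bz f\to f\text{ almost everywhere on }\TT\}\bigr)=1.
\end{equation*}
\end{theorem}

\begin{proof}
By the law of large numbers, $t_n\to\infty$ almost certainly. Since $V_P$ is finite almost everywhere, the convergence and the case $N=0$ follow from Propositions~\ref{p:criterion} and~\ref{p:random}.

For general $N$, put $g=\Pi(f\ol{B_N})$. By \eqref{e:rem}, $\|g\|_p=\|f-\pi^N_\bz f\|_p$ and
\begin{equation*}
|f-\pi^n_\bz f|=\bigl|\Pi\bigl(g\,\ol{B_n/B_N}\bigr)\bigr|\quad\text{on }\TT,\ n\geq N.
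\end{equation*}
The function $g$ depends only on $z_1,\ldots,z_N$. We condition on these points and apply the case $N=0$ to $g$ and the sequence $(z_{N+i})_{i\geq1}$.
\end{proof}

Since $V_P$ is integrable, $\log V_P$ has all moments. By H\"older's inequality, the unweighted quantity $\EE\|\sup_n|\pi^n_\bz f|\|_r^r$ is therefore finite for all $r<p$. It is also finite for $r=p$ when $V_P$ is bounded. By \eqref{e:Yint}, this is the case whenever $P$ is dominated by a finite rotation invariant measure. The convergence statement fails for $p=1$, already for Taylor series \cite[Chapter VIII]{zygmund}.

\subsection{Convergence Away from the Sampling Points}
The criterion also applies to a single sequence.

\begin{theorem}\label{t:local}
Let $\bz\in\DD^\NN$ be arbitrary and put $d(\zeta)=\inf_n|\zeta-z_n|$ for $\zeta\in\TT$. Then, for $1<p<\infty$ and $f\in H^p$,
\begin{equation*}
\int_{\{d>0\}}\frac{\sup_n|f-\pi^n_\bz f|^p}{\log^p(4+1/d)}\de\mu\leq C_p\|f\|_p^p.
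\end{equation*}
If $t_n\to\infty$, then $\pi^n_\bz f\to f$ almost everywhere on $\{d>0\}$.
\end{theorem}

\begin{proof}
We apply Proposition~\ref{p:criterion} to the point mass at $\bz$, with $V=4+1/d$. It suffices to show that $x$ is $q$-regular whenever $q\geq V(x)$. Let $|t_m-t_n|\leq q^42^s$ and $s'\geq s$. If $|I_{s'}|\leq d(\emath^{\iac x})/2$, then Lemma~\ref{l:blaschke}(iii) gives
\begin{equation*}
\osc_{I_{s'}}(B_m\ol{B_n})\leq4q^2\,2^{-s'}|t_m-t_n|\leq4q^62^{s-s'}.
\end{equation*}
Otherwise $2^{-s'}>1/(2q)$, and the oscillation is at most $2\leq4q2^{-s'}$. In both cases \eqref{e:regcon} holds.
\end{proof}

\subsection{Divergence and Simultaneous Convergence}
Let $\Sigma\subseteq\DD$ and $\Gamma=\ol\Sigma\cap\TT$. In the next three statements we assume that $\mu(\Gamma)>0$. We first construct a Blaschke product that is close to $1$ at the origin, although at most points of $\Gamma$ one of its partial products is far from $1$. As in the example of Mnatsakanyan \cite{mnats}, the zeros are taken in their order around the circle.

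\begin{lemma}\label{l:march}
For all $\kappa,\varepsilon>0$ there are finite Blaschke products $\Theta_1,\ldots,\Theta_J$ with zeros in $\Sigma$, each dividing the next and positive at $0$, such that $\Theta_J(0)>\emath^{-2\kappa}$ and
\begin{equation*}
\mu\bigl(\{\zeta\in\Gamma\mid\min_j\Re\Theta_j(\zeta)\geq0\}\bigr)<\varepsilon.
\end{equation*}
\end{lemma}

\begin{proof}
For $0\leq\tau<2\pi$ let $\Gamma_\tau=\{\emath^{\iac y}\in\Gamma\mid0\leq y\leq\tau\}$ and
\begin{equation*}
O_\tau(z)=\exp\Bigl(-\kappa\int_{\Gamma_\tau}\frac{\zeta+z}{\zeta-z}\de\mu(\zeta)\Bigr).
\end{equation*}
Then $O_\tau(0)\geq\emath^{-\kappa}$ and, for $\tau<x<2\pi$,
\begin{equation*}
O_\tau(\emath^{\iac x})=\exp\Bigl(-\frac{\iac\kappa}{2\pi}\int_0^\tau1_\Gamma(\emath^{\iac y})\cot\frac{x-y}2\de y\Bigr).
\end{equation*}
The last integral is continuous in $\tau\in[0,x)$. If $\emath^{\iac x}$ is a density point of $\Gamma$, it tends to $+\infty$ as $\tau\uparrow x$. For such $x$ there is thus a rational $\tau\in(0,x)$ with $\Re O_\tau(\emath^{\iac x})<-1/2$. Finitely many values $\tau_1<\cdots<\tau_J$ serve all of $\Gamma$ except a set of measure less than $\varepsilon/2$. Put $\tau_0=0$.

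Let $\cS$ be the closure, under locally uniform convergence in $\DD$, of the set of finite Blaschke products that have their zeros in $\Sigma$ and are positive at $0$. It is closed under multiplication. We have
\begin{equation*}
-\frac{|a|}ab_a(z)=1-(1-|a|)\frac{a+|a|z}{a(1-\ol az)}.
\end{equation*}
Raise this to the power $\lfloor c/(1-|a|)\rfloor$, where $c>0$, and let $a\in\Sigma$ tend to $\zeta\in\Gamma$. We see that $\exp(-c(\zeta+z)/(\zeta-z))$ belongs to $\cS$. Every finite positive measure on $\Gamma$ is a weak limit of finitely supported ones. Hence $O_{\tau_j}/O_{\tau_{j-1}}\in\cS$ for each $j$.

It follows that there are chains $\Theta^\nu_1,\ldots,\Theta^\nu_J$ of finite Blaschke products with zeros in $\Sigma$, each dividing the next and positive at $0$, such that $\Theta^\nu_j\to O_{\tau_j}$ locally uniformly as $\nu\to\infty$. Being bounded, they also converge weakly in $L^2(\TT)$. On the arc $\tau_j<x<2\pi$ both $\Theta_j^\nu$ and $O_{\tau_j}$ are unimodular, so there they converge in $L^2$ norm, and hence in measure. Any sufficiently large $\nu$ gives the assertion.
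\end{proof}

\begin{lemma}\label{l:word}
For all $M,\varepsilon>0$ there are a word $(a_1,\ldots,a_N)\in\Sigma^N$, with partial products $\beta_r=b_{a_1}\cdots b_{a_r}$, and a function $\phi$ holomorphic in a neighbourhood of $\ol\DD$, such that $\|\phi\|_\infty\leq1$ and
\begin{equation*}
\mu\bigl(\{\zeta\in\Gamma\mid\max_{0\leq r\leq N}|\Pi(\phi\ol{\beta_r})(\zeta)|\leq M\}\bigr)\leq2\varepsilon.
\end{equation*}
\end{lemma}

\begin{proof}
Let $\Phi(w)=\sum_{l=1}^Lw^l/l$. By the classical bound for the sums $\sum_{l\leq L}\sin(lx)/l$, see \cite[Chapter II]{zygmund}, there is an absolute constant $C_1$ with $|\Im\Phi|\leq C_1$ on $\TT$. Choose first $L$ and then $\kappa>0$ so that
\begin{equation*}
\Phi(\emath^{-2\kappa})>2C_1M+2C_1\varepsilon^{-1/2}.
\end{equation*}
Take $\Theta_1,\ldots,\Theta_J$ from Lemma~\ref{l:march}. Put $\Theta=\Theta_J$, $c=\Phi(\Theta(0))\geq\Phi(\emath^{-2\kappa})$ and $G=\Phi(\Theta)-c$. On $\TT$, let
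\begin{equation*}
g=\Im\Phi(\Theta)=\Im G,\qquad\phi=\Theta^Lg/C_1.
\end{equation*}
Then $\phi$ is a polynomial in $\Theta$, and $\|\phi\|_\infty\leq1$. Since $G(0)=0$, we have $\|G\|_2=\sqrt2\|g\|_2\leq2C_1$. Hence $|G|\leq2C_1\varepsilon^{-1/2}$ outside a set of measure at most $\varepsilon$.

As $\Phi(0)=0$ and $\Theta_j$ divides $\Theta$, the function $\Phi(\Theta)\ol{\Theta_j}$ is in $H^\infty$. The Riesz projection of $\ol{\Phi(\Theta)\Theta_j}$ is the constant $c\,\Theta_j(0)$. Therefore
\begin{equation*}
2\iac\,\Pi(g\ol{\Theta_j})=G\ol{\Theta_j}+c\bigl(\ol{\Theta_j}-\Theta_j(0)\bigr).
\end{equation*}
At a point of $\TT$ where $\Re\Theta_j<0$, we have $|\ol{\Theta_j}-\Theta_j(0)|\geq1$. So, on $\Gamma$ outside a set of measure at most $2\varepsilon$,
\begin{equation*}
\max_j\bigl|\Pi\bigl(\phi\,\ol{\Theta^L\Theta_j}\bigr)\bigr|\geq\frac{c-|G|}{2C_1}>M.
\end{equation*}
The required word lists the zeros of $\Theta^L$, followed by those of $\Theta_1,\Theta_2/\Theta_1,\ldots,\Theta_J/\Theta_{J-1}$.
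\end{proof}

We call a sequence $\bz$ \emph{rich in $\Sigma$} if, for every $N$, each word in $\Sigma^N$ is a limit of the words $(z_{m+1},\ldots,z_{m+N})$ along some sequence $m\to\infty$. For nonempty $\Sigma$ this forces $t_n\to\infty$.

\begin{proposition}\label{p:div}
If $\bz$ is rich in $\Sigma$, then there is $f\in A(\DD)$ such that $\sup_n|\pi^n_\bz f|=\infty$ almost everywhere on $\Gamma$.
\end{proposition}

\begin{proof}
For $k\geq1$, apply Lemma~\ref{l:word} with $M=4^k+1$ and $\varepsilon=2^{-k}$. This gives a word of length $N_k$ and a function $\phi_k$. We choose integers $m_k$ inductively, with $m_{k+1}>m_k+N_k$, and put $F_k=\sum_{l\leq k}2^{-l}B_{m_l}\phi_l$ and $F_0=0$. By richness, \eqref{e:smooth} and \eqref{e:decay}, we can choose $m_k$ so that
\begin{equation*}
\|\Pi(F_{k-1}\ol{B_n})\|_\infty\leq1\quad\text{for all }n\geq m_k,
\end{equation*}
and so that
\begin{equation*}
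\max_{m_k\leq n\leq m_k+N_k}|\Pi(\phi_kB_{m_k}\ol{B_n})|>4^k
\end{equation*}
on $\Gamma$ outside a set $E_k$ of measure at most $2^{1-k}$.

The uniform limit $f$ of the $F_k$ belongs to $A(\DD)$. For $m_k\leq n\leq m_k+N_k$, the product $B_n$ divides $f-F_k$, so $\|\Pi((f-F_k)\ol{B_n})\|_\infty\leq1$. By \eqref{e:rem},
\begin{equation*}
\sup_n|f-\pi^n_\bz f|\geq2^k-2\quad\text{on }\Gamma\setminus E_k.
\end{equation*}
By the Borel--Cantelli lemma, almost every point lies in only finitely many $E_k$.
\end{proof}

The following theorem is the counterpart on the circle of the simultaneous norm convergence in \cite[Theorem 3.8]{AG}.

\begin{theorem}[Simultaneous Convergence]\label{t:simult}
Let $P$ be a Borel probability measure on $\DD$ with support $\Sigma$, and let $\Gamma=\ol\Sigma\cap\TT$. Then $P^\NN$-almost every $\bz$ has both of the following properties.
\begin{itemize}
\item[(i)] For every $p>1$ and every $f\in H^p$, $\pi^n_\bz f\to f$ almost everywhere on $\TT\setminus\Gamma$.
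\item[(ii)] For some $f\in A(\DD)$, $\sup_n|\pi^n_\bz f|=\infty$ almost everywhere on $\Gamma$.
\end{itemize}
In particular, the probability that the expansions of all $f\in H^2$ converge almost everywhere on $\TT$ is $1$ if $\mu(\Gamma)=0$, and is $0$ otherwise.
\end{theorem}

\begin{proof}
Almost certainly all $z_n$ lie in $\Sigma$ and $t_n\to\infty$. Then (i) follows from Theorem~\ref{t:local}. If $\mu(\Gamma)=0$, there is nothing to prove in (ii). Otherwise, note that every open subset of $\DD^N$ meeting $\Sigma^N$ has positive $P^N$ measure. Almost certainly it contains infinitely many of the independent words $(z_{jN+1},\ldots,z_{jN+N})$. Using a countable base of open sets for each $N$, we see that $\bz$ is almost certainly rich in $\Sigma$. Now (ii) follows from Proposition~\ref{p:div}.
\end{proof}

Every nonempty set $\Sigma\subseteq\DD$ contains a sequence that is rich in $\Sigma$. So Theorem~\ref{t:local} and Proposition~\ref{p:div} also give a deterministic characterization. The expansions of all $f\in H^2$ converge almost everywhere, for all sequences in $\Sigma$ with $t_n\to\infty$, if and only if $\mu(\ol\Sigma\cap\TT)=0$.

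\section{Examples}

\subsection{Uniform distribution on the disc}
When $P$ is rotation invariant, the right hand side in Theorem~\ref{t:main} can be computed for $p=2$. We have
\begin{equation*}
b_a(z)=-a+(1-|a|^2)\sum_{j\geq1}\ol a^{\,j-1}z^j,
\end{equation*}
and these Taylor coefficients are orthogonal in $L^2(P)$. Their squared norms
\begin{equation*}
w_0=\int|a|^2\de P(a),\qquad w_j=\int(1-|a|^2)^2|a|^{2j-2}\de P(a),\quad j\geq1,
\end{equation*}
sum to $1$. Let $\xi_1,\xi_2,\ldots$ be independent random variables taking the value $j$ with probability $w_j$. By independence, the Taylor coefficients of $B_N$ are orthogonal in $L^2(P^N)$, and the $j$th has squared norm $\PP(\xi_1+\cdots+\xi_N=j)$. For $f=\sum_kf_kz^k\in H^2$, formula \eqref{e:rem} then gives
\begin{equation*}
\EE\|f-\pi^N_\bz f\|_2^2=\sum_{k\geq0}|f_k|^2\,\PP(\xi_1+\cdots+\xi_N\leq k).
\end{equation*}

Now let $P$ be normalized area measure, as in \cite[Subsection 4.2]{AG}. Then $V_P$ is an absolute constant and $w_0=1/2$. Hoeffding's inequality, applied to the number of nonzero $\xi_i$, gives $\PP(\xi_1+\cdots+\xi_N\leq N/4)\leq\emath^{-N/8}$. By Theorem~\ref{t:main},
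\begin{equation*}
\EE\int_\TT\sup_{n\geq N}|f-\pi^n_\bz f|^2\de\mu\leq C\Bigl(\sum_{k>N/4}|f_k|^2+\emath^{-N/8}\|f\|_2^2\Bigr).
\end{equation*}
For the functions with $\sum_k(k+1)(k+2)|f_k|^2<\infty$ considered there, the right hand side is $o(N^{-2})$. The bound in \cite{AG} has order $N^{-1}$ and concerns the norm of a single error.

On the other hand, here $\Gamma=\TT$. By Theorem~\ref{t:simult}, almost every sample admits a function in $A(\DD)$ whose approximations are unbounded at almost every point of the circle. If we sample uniformly from the disc $|z-1/2|<1/2$ instead, then $\Gamma=\{1\}$, and almost every sample serves all functions.

\subsection{A discrete distribution}
If $P$ has no atoms, the points are almost certainly distinct, and our projections coincide with those of \cite{AG}. If $P$ has atoms, it is essential in Theorem~\ref{t:main} that repeated points be counted with multiplicity.

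Indeed, the previous example provides a sequence $\mathbf a=(a_j)_{j\geq1}$ of distinct points and $f\in A(\DD)$ such that $\pi^j_{\mathbf a}f$ diverges almost everywhere. Let $P$ give $a_j$ a mass proportional to $2^{-j^2}$. The probability that some $a_l$ with $l>j$ is drawn before $a_j$ is at most $\sum_{l>j}2^{j^2-l^2}\leq4^{-j}$. By the Borel--Cantelli lemma, almost certainly, for all large $j$ the set of points drawn up to the first appearance of $a_j$ is $\{a_1,\ldots,a_j\}$. So, if repetitions are discarded, the approximations of this fixed $f$ almost certainly diverge almost everywhere.

\section{Conclusions}

For every sampling distribution on the disc, random kernel expansions recover a given function in $H^p$, $p>1$, at almost every boundary point. Independence enters through \eqref{e:freeze}, which lets one stretch of the sequence be tested against all of its possible positions by a single Bessel inequality. This requires the function to be fixed before the points are drawn. Theorem~\ref{t:simult} shows that, up to null sets, the requirement is needed exactly on the part of the circle where the support of $P$ accumulates.

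We have not determined whether the weight $\log V_P$ can be removed from Theorem~\ref{t:main} for all $P$. Our argument also uses that the points are identically distributed, so it does not cover points with arbitrary prescribed moduli and independent uniform arguments.

\end{document}
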